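# Conic representations of concave envelopes: where the exponential cone fails and the matrix logarithm succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound methods for sums of ratios need concave envelopes in a form that a convex solver accepts. This article studies exact conic representations of such envelopes when the data contain exponentials and logarithms. We consider continuous functions on a compact interval that are built from algebraic operations, exponentials of bounded arguments, and logarithms of arguments bounded away from 0 and ∞. For concave functions of this class, we give a local test that is necessary and sufficient for representability by exponential and second-order cones. Allowing arbitrary semialgebraic cones does not change the answer. The logistic ratio on $[0,1]$ and the logarithmic mean have no representation by exponential, power, second-order and semidefinite cones. In contrast, the convex hull of every curve with coordinates in this class, in any dimension, is representable by operator relative entropy cones. No fixed matrix order suffices for all such curves. These results settle the representability of concave envelopes over polytopes for functions that are convex on the level sets of a linear form and belong to the class on every edge.

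**Key words:** Sum of ratios problem; Concave envelope; Exponential cone; Operator relative entropy; Logarithmic mean

## 1. Introduction

Consider the problem

$$
\text{(P)}\qquad \max\ \sum_{i=1}^p \frac{n_i(x)}{d_i(x)}
$$

over a compact convex set, where the numerators are positive and concave and the denominators are positive and convex. Benson [4] solves (P) by branch and bound, using the concave envelope of $t/s$ over a rectangle. That envelope is the minimum of two affine functions, so it enters each subproblem through linear constraints. Conic descriptions of other fractional envelopes were given by Tawarmalani and Sahinidis [25]. See [11] for recent work on envelopes over polygons.

As Benson observes, an envelope often has no closed form. The natural substitute is a conic representation, that is, a finite system of standard cone constraints with auxiliary variables. We ask when the envelope of a nonlinear ratio has one.

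For algebraic data much is known. Scheiderer proved that every closed convex semialgebraic subset of the plane is second-order cone representable [22], and that closed convex hulls of semialgebraic curves are semidefinite representable in every dimension [20, 23]. Smooth semialgebraic bodies of positive curvature are also representable [13, 24]. The obstructions in [2, 7, 19, 21] rest on facial structure or on sums of squares in several variables. None of them applies to a function of one variable.

For data with exponentials and logarithms, the standard tool is the exponential cone, which also represents all power cones [5]. Together with second-order cones, it covered every convex instance of a large benchmark library [15]. One might therefore expect an analogue of Scheiderer's planar theorem. A test case is the logarithmic mean $(p-q)/\log(p/q)$, a concave ratio used in heat exchanger design [16]. Whether the usual cones represent it was asked in [17], and we know of no earlier answer.

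This article shows that the expected analogue is false and determines what replaces it. The results concern *admissible* functions of one variable (Definition 1). These include the continuous functions on compact intervals built from algebraic operations, exponentials of bounded arguments, and logarithms of arguments bounded away from 0 and ∞.

1. An admissible concave function is representable by exponential and second-order cones if and only if it passes an explicit local test. If it fails, no additional semialgebraic cones help (Theorems 1 and 4). The logarithmic mean fails when restricted to the line $q=1$. So does $1/(1+e^{-x})$ on $[0,1]$, which is a single ratio of the type allowed in (P).
2. The convex hull of a curve with admissible coordinates, in any dimension, is representable by operator relative entropy cones (Theorem 3). These are the matrix versions of the exponential cone [9], and they have known self-concordant barriers [8].
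3. No fixed matrix order suffices, even for functions of one variable and even with all semialgebraic cones available (Theorem 2).

The proofs use several earlier ideas. The passage between lifts and factorizations is due to Gouveia, Parrilo and Thomas [12]. The calculus of Section 4.1 adapts Scheiderer's tensor evaluation [22, 24], and the count of zeros of extreme nonnegative functions is used as in [23]. The transcendence input is due to Ax [3]. Jones, Kirby, Le Gal and Servi [14] used Ax's work to show that $(e^z-1)/z$ has no nonsingular implicit definition from the exponential at $0$. This is the closest precedent we know for our obstruction. The link between Gauss quadrature and matrix functions is classical [10].

Section 2 introduces the cones, the functions and the test. Section 3 proves the impossibility results, and Section 4 gives the two constructions. Section 5 treats envelopes over polytopes and solves two examples. Section 6 records the limits of the results.

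## 2. Preliminaries

### 2.1. CONES

A set is *representable* by a family of closed convex cones if it is a linear image of the intersection of an affine subspace with a finite product of these cones. The line and the half-line are always allowed. A convex function is representable if its epigraph is, and a concave function is representable if its hypograph is. Representability is preserved by affine images and preimages and by finite intersections. By homogenization, it is also preserved by convex hulls of finite unions of bounded sets.

Inequalities between symmetric matrices refer to the semidefinite order. Let $\mathcal L_k$ be the closure of the set of triples $(X,Y,Z)$ of symmetric matrices of order $k$ such that $X$ and $Y$ are positive definite and

$$
Z\le X^{1/2}\log\big(X^{-1/2}YX^{-1/2}\big)X^{1/2}.
$$

Up to the sign of $Z$, this is the operator relative entropy cone, and it is convex [9]. The cone $\mathcal L_1$ is the exponential cone.

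If $X$ and $Y$ are positive definite, then $X=\sum b_ib_i^T$ and $Y=\sum\lambda_ib_ib_i^T$ for some basis $b_1,\dots,b_k$ and some $\lambda_i>0$. For any such expression,

$$
(X,Y,Z)\in\mathcal L_k\iff Z\le\sum_i(\log\lambda_i)\,b_ib_i^T. \tag{1}
$$

It follows that $\mathcal L_k$ consists of the finite sums of the *generators*

$$
(bb^T,\ e^abb^T,\ a\,bb^T),\qquad(0,\ bb^T,\ 0),\qquad(0,\ 0,\ -bb^T). \tag{2}
$$

Indeed, the nonzero generators, normalized by $\operatorname{tr}(X+Y-Z)=1$, form a compact set, so their conic hull is closed. Since $(0,0,-Z)\in\mathcal L_k$ exactly when $Z\ge0$, the cones $\mathcal L_k$ also represent all semidefinite constraints.

### 2.2. ADMISSIBLE FUNCTIONS

Let $N\ge1$ be an integer and put $t=x^{1/N}$. Consider a vector $y(t)$ of real convergent power series, with $y(0)=0$, that solves a square system

$$
G\big(t,\,y,\,\log(1+y)\big)=0. \tag{3}
$$

Here $G$ is a polynomial map and the logarithm acts componentwise. Let $J(t)$ be the Jacobian of the left side with respect to $y$, evaluated along the solution. We require $\det J\not\equiv0$, but we allow $\det J(0)=0$. Let $\mathcal E_N$ be the set of germs at $x=0^+$ that are polynomials in $t$, $1/t$ and some such $y$.

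DEFINITION 1. A continuous function $f$ on a compact interval is *admissible* if each of its one-sided germs $f(x_0\pm x)$ lies in some $\mathcal E_N$.

Two systems (3) can be joined, and new unknowns can be appended one equation at a time. Hence $\mathcal E_N$ is a field, and it contains every real convergent Laurent series in $t$ that is algebraic over it. If $h\in\mathcal E_N$ and $h(0)=0$, then $e^h$ and $\log(1+h)$ lie in $\mathcal E_N$. Implicit differentiation shows that $\mathcal E_N$ is closed under derivatives. Thus the functions described in Section 1 are admissible. Their denominators may vanish, provided the function remains continuous.

Let $\ell_\kappa(u)$ be the Taylor polynomial of $\log(1+u)$ of degree less than $\kappa$, and put

$$
\psi_\kappa(u)=u^{-\kappa}\big(\log(1+u)-\ell_\kappa(u)\big).
$$

The next lemma uses these analytic functions to remove the singularity of (3).

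LEMMA 1. *Given finitely many power series in $\mathcal E_N$, there are an even integer $\kappa$, a vector $v(t)$ of convergent power series, polynomials $y_i(t,v)$ divisible by $t$, and a polynomial map $\Phi$ such that*

$$
v=t\,\Phi(t,v,z),\qquad z_i=\psi_\kappa(y_i). \tag{4}
$$

*Moreover, each of the given series is a polynomial in $t$ and $v$.*

*Proof.* Choose a system (3) whose unknowns include the given series minus their constant terms. Let $\det J$ have order $\mu-1$, and put $\kappa=2\mu$. Write $y=p(t)+t^\mu v$, where $p$ is a polynomial vector and $v(0)=0$.

Let $G_0(t,y)=G(t,y,\ell_\kappa(y))$, and let $J_0(t)$ be its Jacobian at $y=p(t)$. Since $\log(1+y_i)=\ell_\kappa(y_i)+y_i^\kappa z_i$, system (3) becomes

$$
G_0(t,p)+t^\mu J_0v+t^{2\mu}\Psi(t,v,z)=0
$$

for a polynomial map $\Psi$. We have $J_0=J+O(t^\mu)$, so $\det J_0=t^{\mu-1}d(t)$ with $d(0)\ne0$.

Multiply by the adjugate of $J_0$. Along the solution, the last two terms are then $O(t^{2\mu})$. Hence the first term, a polynomial in $t$, is divisible by $t^{2\mu}$. Dividing by $t^{2\mu-1}$ expresses $d(t)v$ as $t$ times a polynomial map. Since $d(t)-d(0)$ is divisible by $t$, this gives (4). □

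### 2.3. THE TEST

"Definable" will mean definable, with real parameters, in the real exponential field. This structure is o-minimal [26]. We use three standard consequences [6]:

- Definable choices can be made.
- A definable function is twice continuously differentiable, and constant or strictly monotone, on some interval $(0,\delta)$.
- The members of a definable family of subsets of the line have a bounded number of components.

Let $\mathcal H$ be the field of definable germs at $0^+$. It contains each $\mathcal E_N$, because the nonsingular solutions of (3) form finitely many definable branches.

Let $\Omega$ be the space of Kähler differentials of $\mathcal H$ over $\mathbb R$. This is the $\mathcal H$-vector space generated by symbols $dh$, subject only to real linearity and the product rule. Thus $d$ respects algebraic identities, but it need not obey the chain rule for the exponential. Put

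$$
\omega(a)=e^{-a}d(e^a)-da,\qquad \sigma(h)=dh-h'\,dx,
$$

where a prime means $d/dx$. The map $\omega$ is $\mathbb Q$-linear and vanishes on constants. The map $\sigma$ is a derivation that vanishes on algebraic functions of $x$, and

$$
\sigma(e^a)=e^a\big(\sigma(a)+\omega(a)\big),\qquad
\sigma(\log h)=\sigma(h)/h-\omega(\log h). \tag{5}
$$

These rules compute $\sigma(f)$ from a formula for $f$.

LEMMA 2 (Ax [3]). *If $a_1,\dots,a_n\in\mathcal H$ are linearly independent over $\mathbb Q$ modulo constants, then $\omega(a_1),\dots,\omega(a_n)$ are linearly independent over $\mathcal H$.*

*Proof.* We recall the argument. The operator $u\,dv\mapsto u'\,dv+u\,d(v')$ on $\Omega$ annihilates every $\omega(a)$. Apply it to a shortest linear relation in which one coefficient is 1. All coefficients of that relation must then be real constants.

Write these constants as integer combinations of $\mathbb Q$-independent reals $\beta_j$. The relation takes the form $\sum\beta_j\,du_j/u_j=dv$, where each $\log u_j$ is an integer combination of the $a_i$. Such an identity forces every $u_j$ to be algebraic over $\mathbb R$ [3, 18], hence constant. This contradicts the independence of the $a_i$. □

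Consequently, for every $\mathbb Q$-linear map $\tau:\mathcal H\to\mathbb Q$ that vanishes on constants,

$$
\sum_ic_i\,\omega(a_i)=0\quad\Longrightarrow\quad\sum_ic_i\,\tau(a_i)=0. \tag{6}
$$

Applying $\sigma$ to (3) and inverting $J$ shows that each $f\in\mathcal E_N$ has an expression

$$
\sigma(f)=\sum_ic_i\,\omega(a_i),\qquad c_i,a_i\in\mathcal E_N,\quad a_i\ne0,\quad a_i(0)=0. \tag{7}
$$

Call (7) *reduced* if, among the $a_i$ of any one order of vanishing, the leading coefficients are linearly independent over $\mathbb Q$. A reduced expression exists: choose a basis of the rational span of the $a_i$ that is compatible with the filtration by order.

DEFINITION 2. A reduced expression (7) *passes the test* if, for every $i$, as $x\to0^+$,

$$
c_i=O(1+|f'|)\qquad\text{and}\qquad c_i\,(a_i')^2=O(|f''|). \tag{T}
$$

For bounded convex or concave germs, Theorems 1 and 4 will show that the outcome does not depend on the reduced expression chosen. The test is unchanged when $f$ is replaced by $-f$, so the proofs treat convex functions.

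## 3. Obstructions

We first estimate the linear functionals that are nonnegative on $\mathcal L_k$.

LEMMA 3. *For each $k$ there is an integer $\nu$ with the following property. Let $A,B,C$ be symmetric matrices of order at most $k$ such that $M(a)=A+e^aB-aC\ge0$ for all real $a$. Then $C\ge0$, and:*

*(i) outside a discrete set of values of $a$, the kernel of $M(a)$ is the common kernel of $A$, $B$ and $C$;*

*(ii) for $0<\epsilon\le1/2$, the set where $\epsilon^\nu C\le M(a)$ fails is a union of at most $\nu$ intervals, each of length at most $\epsilon$.*

*Proof.* Letting $a\to\pm\infty$ gives $B,C\ge0$. Factor out the common kernel. The polynomial $F(u,a)=\det(A+uB-aC)$ is then nonzero, since $F(2,-1)=\det(M(0)+B+C)>0$. The functions $e^a$ and $a$ are algebraically independent, so $\det M(a)$ is a nonzero analytic function. This proves (i).

The polynomials in $e^a$ and $a$ of degree at most $k$ form a finite-dimensional, translation invariant space. Partial differentiation in the second argument is a linear operator on this space that commutes with translations. Choose a basis with distinct orders of vanishing at $0$ and rescale the variable. For a suitable $\nu$ this gives

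$$
\max_I|F_a(e^a,a)|\le\epsilon^{-\nu}\max_I|F(e^a,a)|
$$

on every closed interval $I$ of length $\epsilon$.

At a point attaining the right-hand maximum, $M$ is positive definite and $\operatorname{tr}(M^{-1}C)=-F_a/F\le\epsilon^{-\nu}$. Hence every such interval contains a point where $\epsilon^\nu C\le M$. O-minimality bounds the number of components of the exceptional set, independently of $A,B,C$ and the multiplier of $C$. Increasing $\nu$ gives (ii). □

The next lemma explains why semialgebraic cones cannot help.

LEMMA 4. *Let $Q$ be a semialgebraic set, and let $y,w$ be vectors over $\mathcal H$. Suppose that $y(x)$ minimizes $\langle w(x),\cdot\rangle$ over $Q$ for all small $x$. Then $\langle w,dy\rangle=0$ in $\Omega$.*

*Proof.* Let $g_1,\dots,g_r$ generate the prime ideal of real polynomials that vanish on the germ $y$, and let $V$ be their zero set. For small $x$, the point $y(x)$ is a nonsingular point of $V$.

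Each polynomial in a description of $Q$ either vanishes on $V$ or is nonzero at $y(x)$ for all small $x$. Hence $Q$ contains a neighborhood of $y(x)$ in $V$. The Lagrange multiplier rule gives $w=\sum\lambda_i\nabla g_i(y)$ with $\lambda_i\in\mathcal H$. Therefore $\langle w,dy\rangle=\sum\lambda_i\,d(g_i(y))=0$. □

For a convex function $f$, write

$$
D(x,\tilde x)=f(x)-f(\tilde x)-f'(\tilde x)(x-\tilde x).
$$

PROPOSITION 1. *Let $f$ be continuous and convex on $[0,u]$, and representable by $\mathcal L_k$ and semialgebraic cones. Then $f$ is definable. On some interval $(0,\delta)$ there are finitely many definable strictly monotone functions $\alpha_j$, definable vectors $b_j$, and definable symmetric matrices $A_j,B_j,C_j$ of order at most $k$, such that*

$$
M_j(a;\tilde x):=A_j(\tilde x)+e^aB_j(\tilde x)-aC_j(\tilde x)\ge0\quad\text{for all real }a,
$$

$$
b_j(x)^TM_j\big(\alpha_j(x);\tilde x\big)\,b_j(x)\le D(x,\tilde x), \tag{8}
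$$

$$
\sigma(f)=\sum_j\gamma_j\,\omega(\alpha_j),\qquad\gamma_j=b_j^TC_jb_j. \tag{9}
$$

*Proof.* The cones are definable, so $f$ is definable. Let the epigraph be a linear image of $\mathcal K\cap\mathcal A$, where $\mathcal K$ is the product cone and $\mathcal A$ is affine. Let $\mathcal F$ be the smallest face of $\mathcal K$ that contains $\mathcal K\cap\mathcal A$. It is a product of faces of the factors, and $\mathcal A$ meets its relative interior.

Choose a definable lift $y(x)$ of $(x,f(x))$. By conic duality there is a definable functional $w(\tilde x)$, nonnegative on $\mathcal F$, that agrees on $\mathcal A\cap\operatorname{span}\mathcal F$ with the slack of the tangent inequality at $\tilde x$. This affine space is defined over $\mathbb R$, so

$$
\langle w(\tilde x),y(x)\rangle=D(x,\tilde x),\qquad\langle w,dy\rangle=\sigma(f). \tag{10}
$$

Split $y$ into its blocks. By Carathéodory's theorem, split each $\mathcal L_k$ block definably into generators (2). Every piece lies in $\mathcal F$. Its pairing with $w(\tilde x)$ is therefore nonnegative, is at most $D(x,\tilde x)$, and vanishes at $x=\tilde x$.

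A face of a cone is the intersection of that cone with a subspace. Hence each semialgebraic block stays in a semialgebraic subset of $\mathcal F$. The same is true of generators of the last two types in (2), and of generators of the first type with constant $a$. By Lemma 4, none of these pieces contributes to $\langle w,dy\rangle$.

Consider a remaining piece $(bb^T,e^\alpha bb^T,\alpha\,bb^T)$, with $\alpha$ strictly monotone. Let $W$ be the span of the vectors $b(x)$, $0<x<\delta$. Let $\mathcal L(W)$ be the cone generated by (2) with $b\in W$.

We claim that $\mathcal L(W)\subseteq\mathcal F$. Otherwise $\mathcal L(W)\cap\mathcal F$ is a proper face of $\mathcal L(W)$. Then some nonzero triple $(A,B,-C)$ of forms on $W$ is nonnegative on $\mathcal L(W)$ and vanishes on this face. Thus $M(\alpha(x))b(x)=0$ for all $x$. By Lemma 3(i) and continuity, every $b(x)$ lies in the common kernel. The triple is therefore zero, a contradiction.

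Now restrict $w(\tilde x)$ to $\mathcal L(W)$ and write it as $(A,B,-C)$. By the claim, $M(a;\tilde x)\ge0$ for all $a$, and (8) holds. At $x=\tilde x$, the nonnegative expression $b^TM(a)b$ vanishes at $a=\alpha$. Hence $M(\alpha)b=0$ and $e^\alpha b^TBb=b^TCb$. The contribution of this piece to $\langle w,dy\rangle$ is

$$
2\,db^TM(\alpha)b+b^TBb\;d(e^\alpha)-b^TCb\;d\alpha=(b^TCb)\,\omega(\alpha).
$$

Summing and using (10) gives (9). □

THEOREM 1. *Let $f$ be an admissible convex or concave function that is representable by exponential cones and semialgebraic cones. Then every reduced expression for every one-sided germ of $f$ passes the test.*

*Proof.* We may assume that $f$ is convex and that the germ is at $0^+$. Apply Proposition 1 with $k=1$, and discard the terms with $\gamma_j=0$. Put $E(r)=e^r-1-r$. Since $M_j(\cdot\,;\tilde x)$ has a double zero at $\alpha_j(\tilde x)$, inequality (8) reads

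$$
b_j(x)^2\,C_j(\tilde x)\,E\big(\alpha_j(x)-\alpha_j(\tilde x)\big)\le D(x,\tilde x).
$$

Comparing second derivatives at $x=\tilde x$ gives $\gamma_j(\alpha_j')^2\le f''$.

Next fix one variable and let the other tend to $0$. The factor $E$ stays bounded away from zero, by strict monotonicity. Fixing $\tilde x$ gives $b_j^2=O(1)$, and fixing $x$ gives $C_j=O(1+|f'|)$. Thus each pair $(\gamma_j,\alpha_j)$ satisfies both bounds in (T).

Let (7) be reduced, and fix $i$. The germs $a$ with $a'=o(a_i')$ form a subspace of $\mathcal H$ that contains the constants. Since (7) is reduced, no rational combination of the $a_l$ that involves $a_i$ lies in this subspace. So there is a $\mathbb Q$-linear map $\tau$ that vanishes on the subspace, equals 1 at $a_i$, and vanishes at the other $a_l$.

By (6), (7) and (9), $c_i=\sum_j\gamma_j\,\tau(\alpha_j)$. Every nonzero term has $a_i'=O(\alpha_j')$. Both bounds in (T) follow. □

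THEOREM 2. *For every $k$, and all sufficiently large $n$, the admissible convex function*

$$
f_n(x)=e^x-\sum_{j<n}x^j/j!,\qquad0\le x\le1,
$$

*is not representable by $\mathcal L_k$ and semialgebraic cones.*

*Proof.* Suppose that it is, and apply Proposition 1. We have $\sigma(f_n)=e^x\omega(x)$. Choose $\tau$ with $\tau(x)=1$ that vanishes whenever $a'=o(1)$. By (6), $e^x=\sum\gamma_j\tau(\alpha_j)$. Hence, for some $j$, both $\gamma_j$ and $|\alpha_j'|$ are bounded away from zero. Drop this index, and take $\nu$ from Lemma 3.

For a prime $q$, the vectors $b(x),b(qx),\dots,b(q^kx)$ are linearly dependent. One of them is therefore a combination of the others with coefficients in $[-1,1]$. By o-minimality, the same one works for all small $x$. After rescaling $x$, we obtain a set $\Theta_q$ of $k$ nontrivial integer powers of $q$ such that

$$
b(x)=\sum_{\theta\in\Theta_q}\beta_\theta(x)\,b(\theta x),\qquad|\beta_\theta|\le1.
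$$

Do this for $\nu+1$ primes. The sets $\Theta_q$ are disjoint. For small $x$, the values $\alpha(\theta x)$ differ pairwise by more than $x^2$.

Apply Lemma 3(ii) to $M(\cdot\,;x)$ with $\epsilon=x^2$. At most $\nu$ of these values are exceptional, so some $\Theta_q$ produces no exceptional value. For that $q$, the Cauchy–Schwarz inequality and (8) give

$$
\gamma(x)\le k\sum_{\theta\in\Theta_q}b(\theta x)^TC(x)\,b(\theta x)
\le k\,x^{-2\nu}\sum_{\theta\in\Theta_q}D(\theta x,x)=O(x^{n-2\nu}).
$$

Since $\gamma$ is bounded away from zero, $n\le2\nu$. □

## 4. Two Constructions

Both constructions prove a family of linear inequalities from finitely many cone constraints. We first set up a calculus for such proofs.

### 4.1. CERTIFIED KERNELS

For each small $\delta>0$, let $t$ range over a set $U_\delta$, and let $\pi$ range over a parameter set. Unless stated otherwise, $U_\delta=(0,\delta]$. A *kernel* is a sum

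$$
K(t,\pi)=\sum_{j=1}^rh_j(t)\,c_j(\pi).
$$

The factors may depend on $\delta$, but $r$ may not. The kernel is *bounded* if it has such an expression with uniformly bounded factors. It is *small* if, in addition, each product has a factor that tends uniformly to zero with $\delta$.

Fix a family of cones. Write $K\succeq0$ if, for every sufficiently small $\delta$, there are:

- a finite-dimensional space of functions on $U_\delta$ that contains all $K(\cdot,\pi)$;
- a representable convex cone of linear functionals $L$ on this space, which contains all point evaluations and on which $L(K(\cdot,\pi))\ge0$ for all $\pi$.

This implies $K\ge0$ pointwise. The relation is preserved by sums and by multiplication by a nonnegative function of $\pi$. It is also preserved by multiplication by any nonnegative function $h$ of $t$, since one can impose the old constraints on $L(h\,\cdot)$.

Squares satisfy $K^2\succeq0$, by the constraint that the matrix $(L(h_ih_j))$ be positive semidefinite. When $r=2$, this is a second-order cone constraint.

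For $T\succeq0$, write $K=\mathsf O(T)$ if $CT\pm K\succeq0$ for some constant $C$. Write $K=\mathsf o(T)$ if this holds for every $C>0$. If $h$ depends on one of the two arguments and $|h|\le\beta$, then

$$
\beta CT\pm hK=\tfrac12(\beta+h)(CT\pm K)+\tfrac12(\beta-h)(CT\mp K).
$$

Therefore

$$
\text{bounded}\cdot\mathsf O(T)=\mathsf O(T),\qquad\text{small}\cdot\mathsf O(T)=\mathsf o(T). \tag{11}
$$

LEMMA 5. *Let $\Lambda(t)>0$. Let $p_\pi$ be polynomials of degree less than $2k$ with $p_\pi(\lambda)\ge\log\lambda$ for all $\lambda>0$. Then $p_\pi(\Lambda)-\log\Lambda\succeq0$, using one cone $\mathcal L_k$.*

*Proof.* Put $b(\lambda)=(1,\lambda,\dots,\lambda^{k-1})^T$ and $b=b(\Lambda)$. Impose the constraint

$$
(X,Y,Z):=\big(L(bb^T),\,L(\Lambda bb^T),\,L(bb^T\log\Lambda)\big)\in\mathcal L_k.
$$

Point evaluations satisfy it, by (2). The matrices $X$ and $Y$ are Hankel matrices in the numbers $\mu_j=L(\Lambda^j)$. Writing $p_\pi(\lambda)=\sum p_j\lambda^j$, we must show that $Z_{11}\le\sum p_j\mu_j$.

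By adding small multiples of the generators given by $b(\lambda)$ and $a=\log\lambda$, we may assume that $X$ and $Y$ are positive definite. Gauss quadrature then gives $\mu_j=\sum_{i=1}^kw_i\lambda_i^j$ for $j<2k$, with $w_i>0$ and distinct $\lambda_i>0$. By (1),

$$
Z_{11}\le\sum_iw_i\log\lambda_i\le\sum_iw_i\,p_\pi(\lambda_i)=\sum_jp_j\mu_j.\qquad\square
$$

We will repeatedly use a standard fact about Hermite interpolation. If analytic functions are uniformly bounded on a fixed complex disc, then their interpolants at a fixed number of nodes near the center have bounded coefficients.

LEMMA 6. *Let $\kappa$ be even, and let $y(t)$ be a convergent power series with $y(0)=0$. Let $u_1(\pi),\dots,u_m(\pi)$ tend uniformly to zero with $\delta$. Let $H$ be the Hermite interpolant of $\psi_\kappa$ at the zeros of $\prod(u-u_i)^2$. Then, using the cones $\mathcal L_k$,*

$$
\psi_\kappa(y)-H(y)=\mathsf O\Big(\prod_i(y-u_i)^2\Big).
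$$

*Proof.* If $y\equiv0$, both sides depend only on $\pi$, and this is the usual remainder estimate. Otherwise $y$ has no zero on $(0,\delta]$.

Let $k=m+\kappa/2$ and $W(u)=u^{\kappa/2}\prod(u-u_i)$. Let $p(\lambda)$ interpolate $\log\lambda$ at the zeros of $W(\lambda-1)^2$. Let $\hat p$ interpolate it at the reciprocals of these zeros. The derivative of $\log$ of order $2k$ is negative, so both polynomials majorize $\log$ on $(0,\infty)$. By Lemma 5,

$$
0\preceq p(1+y)-\log(1+y)\preceq p(1+y)+\hat p\big(1/(1+y)\big).
$$

The right side is $(1+y)^{1-2k}$ times a polynomial in $y$ that has bounded coefficients and is divisible by $W(y)^2$. It is therefore $\mathsf O(W(y)^2)$. The middle term equals $y^\kappa(H(y)-\psi_\kappa(y))$. Multiply by the positive function $y^{-\kappa}$. □

### 4.2. CURVES AND THE MATRIX LOGARITHM

In this subsection all cones $\mathcal L_k$ are allowed. For a polynomial $Q$, let $I_Qh$ be the Hermite interpolant of $h$ at the zeros of $Q$.

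LEMMA 7. *Let $h\in\mathcal E_N$ be a power series. Let the parameter $Q$ range over the monic polynomials of a fixed positive degree with all zeros in $[0,\delta]$. Then $h-I_{Q^2}h=\mathsf O(Q^2)$.*

*Proof.* Take $v,y,z$ from Lemma 1, and let $\zeta_i$ run through the components of $(v,z)$. Put

$$
r_i=\zeta_i-I_Q\zeta_i,\qquad T=Q^2+\sum_ir_i^2,\qquad\rho(g)=g-I_{Q^2}g.
$$

Let $\mathcal B$ be the ring of kernels that are polynomials in $t,v,z$ with bounded coefficients depending on $Q$. Let $\mathfrak J$ be its ideal generated by $Q$ and the $r_i$. By (11) and the rule for squares, every element of $\mathfrak J^2$ is $\mathsf O(T)$.

Each element of $\mathcal B$ is congruent modulo $\mathfrak J$ to a polynomial in $t$. Hence it lies in $\mathfrak J$ whenever it vanishes at the zeros of $Q$, with multiplicity. In particular, $\rho(\zeta_i)\in\mathfrak J$. Expanding a polynomial $F(t,\zeta)\in\mathcal B$ about $I_{Q^2}\zeta$ gives

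$$
\rho(F)\equiv F_\zeta\,\rho(\zeta)\pmod{\mathfrak J^2}. \tag{12}
$$

Let $t_1,\dots,t_m$ be the zeros of $Q$. Apply Lemma 6 to $y_i$ with the nodes $y_i(t_j)$, and call the interpolant $H_i$. The product $\prod_j(y_i-y_i(t_j))$ lies in $\mathfrak J$, so $z_i-H_i(y_i)=\mathsf O(T)$. This difference also vanishes at the zeros of $Q^2$, with multiplicity. Hence

$$
\rho(z_i)=\rho\big(H_i(y_i)\big)+\mathsf O(T).
$$

By (12), $\rho(z)=M_1\rho(v)+\mathsf O(T)$ for a matrix $M_1$ over $\mathcal B$. Applying (12) to (4) now gives

$$
(I-tM_2)\,\rho(v)=\mathsf O(T)
$$

for another matrix $M_2$ over $\mathcal B$.

The inverse of $I-tM_2$ is analytic and uniformly bounded on a fixed disc. Its interpolant $M_3$ at the zeros of $Q$ is therefore a bounded kernel, and $M_3(I-tM_2)\equiv I$ modulo $\mathfrak J$. Since the entries of $\rho(v)$ lie in $\mathfrak J$, we obtain $\rho(v)=\mathsf O(T)$. Thus $\rho(\zeta)=\mathsf O(T)$, and $\rho(h)=\mathsf O(T)$ by (12).

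It remains to bound $T$. Each $r_i$ is small, and $r_i=\rho(\zeta_i)+Qg_i$ for a bounded kernel $g_i$. Therefore

$$
r_i^2=r_i\,\rho(\zeta_i)+r_iQg_i\preceq\mathsf o(T)+\tfrac12r_i^2+\tfrac12g_i^2Q^2.
$$

Summing over $i$ and absorbing the term $\mathsf o(T)$ gives $T=\mathsf O(Q^2)$. □

THEOREM 3. *Let $\Gamma:[l,u]\to\mathbb R^d$ have admissible coordinates. Then the convex hull of its image is representable by the cones $\mathcal L_k$.*

*Proof.* By compactness, it suffices to treat a sufficiently short arc $0\le t\le\delta$ whose coordinates are power series in some $\mathcal E_N$.

Take the span of these coordinates together with $1$ and $t$. Let $n$ be the largest order of a nonzero element. Adjoin the monomials $t^j$, $j<n$, whose orders are missing. The resulting space $V$ has a basis

$$
h_j=t^j+O(t^{n+1}),\qquad j=0,\dots,n.
$$

The elements of $V$ that are nonnegative on $[0,\delta]$ form a closed pointed cone. Let $S=\sum s_jh_j$ span an extreme ray, with $\max|s_j|=1$. We take $S$ as the parameter and show that $S\succeq0$.

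The function $S$ has at least $n$ zeros in $[0,\delta]$, counted with multiplicity. Otherwise some $S_1\in V$, not proportional to $S$, would have all of its zeros. Then $S_1/S$ would be bounded, and $S\pm\epsilon S_1$ would be nonnegative for small $\epsilon$.

By Rolle's theorem, $s_j=O(\delta)$ for $j<n$. Hence $|s_n|=1$, and $S$ has exactly $n$ zeros. Let $p$ be the monic polynomial with these zeros. Then $S/p=s_n+O(\delta)$, so $s_np\ge0$ on $[0,\delta]$. It follows that

$$
s_np=wq^2,\qquad w\in\{1,\ t,\ \delta-t,\ t(\delta-t)\},
$$

where $q$ is monic with all zeros in $[0,\delta]$. Treat the four choices of $w$ separately, and let $Q=\pm twq$ be monic.

By Lemma 7, $S-I_{Q^2}S=\mathsf O(Q^2)$. Since $Q^2=t^2w\cdot wq^2$, this is $\mathsf o(wq^2)$. Moreover, $I_{Q^2}S=wq^2g$ for a polynomial $g$ with bounded coefficients. Because $t$ divides $Q^2/p$, the value $g(0)$ equals the value of $S/(wq^2)$ at $0$, which is $1+O(\delta)$. Thus $g-1$ is small, and

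$$
S=wq^2+\mathsf o(wq^2)\succeq0.
$$

Take a cone of functionals that certifies this relation, on a space that contains $V$. The points $L(\Gamma)$ with $L(1)=1$ form a representable set containing the arc $0<t\le\delta$. They satisfy every affine inequality valid on the closed arc, so they lie in its convex hull. Taking the convex hull with the endpoint at $t=0$ completes the proof. □

### 4.3. SUFFICIENCY OF THE TEST

Now only exponential and second-order cones are allowed. The parameter is a second point $\tilde t\in U_\delta$. Write $\tilde h=h(\tilde t)$ and $\Delta h=h-\tilde h$.

The kernels $\Delta(\beta g\pm h)$ have two terms. Hence, for every $\beta>0$,

$$
\pm2\,\Delta g\,\Delta h\preceq\beta(\Delta g)^2+\beta^{-1}(\Delta h)^2. \tag{13}
$$

Lemma 5 with $k=1$, applied to a positive function $u$ and to $1/u$, gives

$$
0\preceq\frac{\Delta u}{\tilde u}-\Delta\log u\preceq\frac{(\Delta u)^2}{u\tilde u}. \tag{14}
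$$

LEMMA 8. *If $h\in\mathcal E_N$ is a power series, then $(\Delta h)^2=\mathsf O((\Delta t)^2)$.*

*Proof.* We first show that $(\Delta\psi_\kappa(y))^2=\mathsf O((\Delta y)^2)$ for a nonzero series $y$ with $y(0)=0$. Put

$$
r=\log(1+y)-\ell_{2\kappa+1}(y),\qquad g=r/y^\kappa,\qquad s=r/y^{2\kappa}.
$$

These functions are bounded, and $\psi_\kappa(y)-g$ is a polynomial in $y$. By (14),

$$
\Delta r=\frac{\tilde y^{2\kappa}}{1+\tilde y}\,\Delta y+\mathsf O\big((\Delta y)^2\big).
$$

Direct expansion gives the two identities

$$
(\Delta g)^2=\Delta s\,\Delta r+s\tilde s\,\big(\Delta(y^\kappa)\big)^2,
\qquad\tilde y^{2\kappa}\Delta s=\Delta r-s\,\Delta(y^{2\kappa}).
$$

Substitute the estimate for $\Delta r$ into the first identity, and then use the second. This yields $(\Delta g)^2=\mathsf O((\Delta y)^2)$, and the assertion about $\psi_\kappa$ follows.

Now take (4), and put $T=(\Delta t)^2+\sum(\Delta v_i)^2$. We have just shown that $(\Delta z_i)^2=\mathsf O(T)$. Also,

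$$
\Delta v_i=\tilde\Phi_i\,\Delta t+t\,\Delta\Phi_i,
$$

and $\Delta\Phi_i$ is a combination of $\Delta t$, $\Delta v$ and $\Delta z$ with bounded coefficients. Multiply by $\Delta v_i$ and use (11) and (13) to obtain

$$
(\Delta v_i)^2\preceq\tfrac12(\Delta v_i)^2+C(\Delta t)^2+\mathsf o(T).
$$

Hence $T=\mathsf O((\Delta t)^2)$. The lemma follows because $h$ is a polynomial in $t$ and $v$. □

THEOREM 4. *For an admissible convex or concave function $f$, the following are equivalent.*

*(i) $f$ is representable by exponential cones and semialgebraic cones.*

*(ii) Every one-sided germ of $f$ has a reduced expression that passes the test.*

*(iii) $f$ is representable by exponential cones and second-order cones.*

*Proof.* By Theorem 1, only the implication from (ii) to (iii) needs proof. Let $f$ be convex. By compactness, it suffices to represent the convex hull of a short arc of its graph, on which $f$ is not affine. Choose $N$ so that $f$ and the germs in (7) lie in $\mathcal E_N$. Let $\mathcal O$ be the ring of power series in $\mathcal E_N$, and let a dot mean $d/dt$.

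*Step 1: the tangent kernel.* The span of $x$ and $f-f(0)$ has a basis $\xi=t^m+\cdots$, $\eta=t^n+\cdots$ with $1\le m<n$. Put

$$
S=\Delta\eta-\widetilde{(\dot\eta/\dot\xi)}\,\Delta\xi.
$$

The quotient $S/(\Delta t)^2$ is analytic in $(t,\tilde t)$, and its lowest homogeneous part is

$$
\frac{t^n-\frac nm\,t^m\tilde t^{\,n-m}+(\frac nm-1)\,\tilde t^{\,n}}{(t-\tilde t)^2}
=\sum_{i=0}^{n-2}p_i\,t^i\tilde t^{\,n-2-i}. \tag{15}
$$

Here $p_i=(i+1)(n/m-1)$ for $i<m$, and $p_i=n-1-i$ otherwise. All these coefficients are positive.

Both $S$ and $D$ describe the tangent line at $\tilde t$. Comparing their normal vectors shows that $S=\tilde\lambda D$, where $\lambda\in\mathcal O$ is positive and has the same order as $1/(1+|f'|)$. Comparing second derivatives gives $\lambda f''\dot x^2=O(t^{n-2})$. Put $\gamma_i=\lambda c_i$. By the test,

$$
\gamma_i\in\mathcal O,\qquad\gamma_i\,\dot a_i^2=O(t^{n-2}). \tag{16}
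$$

Changing the signs of $c_i$ and $a_i$ together, we may assume that $\gamma_i\ge0$.

*Step 2: removing the transcendental part.* For a positive integer $q$, put

$$
\Theta=S-\sum_iq\,\tilde\gamma_i\,E(\Delta a_i/q).
$$

Each subtracted term is $\succeq0$ by (14). By (16), the subtraction changes the coefficients in (15) by $O(1/q)$ and creates no terms of lower degree. Fix $q$ so large that these coefficients remain positive. It suffices to prove $\Theta\succeq0$.

The kernel has the form $\Theta=\sum_j\tilde u_j\Delta h_j$ with $u_j,h_j\in\mathcal O$, where

$$
\sum_ju_j\,dh_j=\lambda\,\sigma(f)-\sum_iq\,\gamma_i\,\omega(a_i/q)=0.
$$

Hence also $\sum u_j\dot h_j=0$. Put $R(h)=\Delta h-\dot h(\tilde t)\Delta t$. Then $\Theta=\sum\tilde u_jR(h_j)$ and $\sum u_j\sigma(h_j)=0$.

Write $h_j=P_j(t)+t^{n+1}g_j$, with $P_j$ a polynomial and $g_j\in\mathcal O$. Since $\sigma(t)=0$,

$$
\sum_ju_j\,\sigma(g_j)=0. \tag{17}
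$$

*Step 3: the algebraic remainder.* The ring $\mathcal O$ is a discrete valuation ring with uniformizer $t$ and residue field $\mathbb R$. By Néron desingularization, such an extension of $\mathbb R[t]_{(t)}$ is a filtered direct limit of smooth algebras [1, Section 4]. Its module of differentials over $\mathbb R$ is therefore torsion free, and so it embeds in $\Omega$.

That module is $\mathfrak I/\mathfrak I^2$, where $\mathfrak I\subset\mathcal O\otimes_{\mathbb R}\mathcal O$ is the ideal generated by the elements $\Delta g$. Thus (17) says that $\sum\tilde u_jR(g_j)\in\mathfrak I^2$. By (11), (13) and Lemma 8, this sum is $\mathsf O((\Delta t)^2)$.

Finally,

$$
R(t^{n+1}g)=t^{n+1}R(g)+\tilde g\,R(t^{n+1})+\dot g(\tilde t)\,\Delta(t^{n+1})\,\Delta t.
$$

It follows that

$$
\Theta=(\Delta t)^2F+t^{n+1}\sum_j\tilde u_jR(g_j),
$$

where $F$ is a polynomial in $t$ whose coefficients are convergent series in $\tilde t$. Its lowest homogeneous part $F_0$ is that of $\Theta/(\Delta t)^2$. So $F_0$ contains every monomial of degree $n-2$ with a positive coefficient.

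Put $T=F_0(\Delta t)^2\succeq0$. The difference $F-F_0$ is a combination of those monomials with small coefficients. By (11), $\Theta=T+\mathsf o(T)\succeq0$. Hence $S\succeq0$.

As in Theorem 3, we obtain a representable set that contains the arc $0<t\le\delta$ and satisfies all its tangent inequalities. Intersect it with the half-plane that is bounded by the chord and contains the arc. Taking the convex hull with the endpoint at $t=0$ gives the convex hull of the closed arc. □

The test holds automatically where the defining system is nonsingular in the variable $x$ and $f''\ne0$. It also holds on affine pieces. For a given admissible function, only finitely many points therefore need to be checked.

## 5. Concave Envelopes and Solved Examples

Let $g^P$ denote the concave envelope of a continuous function $g$ on a polytope $P$.

COROLLARY 1. *Suppose that $g$ is convex on each slice $P\cap\{w^Tx=\text{constant}\}$, for some fixed $w$, and is admissible on every edge of $P$. Then $g^P$ is representable by the cones $\mathcal L_k$. It is representable by exponential and semialgebraic cones if and only if the concave envelope of $g$ on every edge passes the test at every point. In that case exponential and second-order cones suffice.*

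*Proof.* The vertices of each slice lie on edges of $P$. Hence the hypograph of $g^P$ is the convex hull of the graphs over the edges, plus the downward ray. Theorem 3 gives the first assertion.

An edge is a face, so the restriction of $g^P$ to an edge is the envelope on that edge. By o-minimality, it consists of finitely many pieces, each affine or equal to $g$. It is therefore admissible, and Theorem 4 gives the remaining assertions. □

The corollary applies to $\sum_i\varphi_i(w^Tx)/d_i(x)$ with nonnegative admissible $\varphi_i$ and positive affine $d_i$, for any number of ratios. Benson's function $t/s$ is the simplest case.

Suppose instead that the ratios are $n_i(x)/\varphi_i(w^Tx)$, with $n_i$ affine and $\varphi_i$ positive and admissible. They are then affine on each slice. By Theorem 3, even the convex hull of their joint graph is representable by the cones $\mathcal L_k$.

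For general functions of several variables we have a sufficient condition, in the spirit of [13, 24]. Call $g$ *regular* at $x_0$ if, near $x_0$, it is a polynomial in $x$ and an analytic solution $y(x)$ of $G(x,y,\log(1+y))=0$, where $y(x_0)=0$ and the Jacobian in $y$ is nonsingular at $x_0$. A formula is regular wherever its denominators are nonzero and its roots and logarithms have positive arguments.

THEOREM 5. *Let $g$ be regular at every point of a polytope $P$. Suppose that, for every face $F$ of positive dimension, the Hessian of $g|_F$ is nonsingular on the closure of $\{x\in\operatorname{relint}F:\ g(x)=g^P(x)\}$. Then $g^P$ is representable by exponential and second-order cones.*

*Proof.* The Hessian is negative definite on each of these compact sets. The graph of $g$ over these sets and the vertices generates $g^P$. It therefore suffices to represent $g$ on a small cube $U_\delta$ about a regular point $x_0$ with negative definite Hessian. We use Section 4.3 with $x,\tilde x\in U_\delta$.

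Apply (14) to $u=(1+y_i)^{1/q}$, and expand $\Delta y_i=\Delta(u^q)$ in powers of $\Delta u$. This shows that

$$
\Delta\log(1+y_i)-\frac{\Delta y_i}{1+\tilde y_i}+\tfrac12(\Delta y_i)^2
$$

lies between $\pm q(\Delta u)^2$ in the order $\preceq$. It also shows that $q^2(\Delta u)^2\preceq2(\Delta y_i)^2$. Since the integer $q$ is arbitrary, the displayed kernel is $\mathsf o((\Delta y_i)^2)$.

Put $v=(x,y,\log(1+y))$ and $T=\sum(\Delta v_i)^2$. Expand $G$ about $\tilde v$ and invert its Jacobian at $\tilde x$. This gives

$$
\Delta v_i=\nabla v_i(\tilde x)^T\Delta x+Q_i(\Delta v)+\mathsf o(T)
$$

for constant quadratic forms $Q_i$. Each $\Delta v_j$ is small, so

$$
\Delta v_i\,\Delta v_j=\big(\nabla v_i(x_0)^T\Delta x\big)\big(\nabla v_j(x_0)^T\Delta x\big)+\mathsf o(T).
$$

Hence $T=\mathsf O(|\Delta x|^2)$, and

$$
\nabla g(\tilde x)^T\Delta x-\Delta g=Q(\Delta x)+\mathsf o(|\Delta x|^2)
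$$

for a constant quadratic form $Q$. Pointwise comparison identifies its matrix as $-\frac12\nabla^2g(x_0)$, which is positive definite. Squares of linear forms in $\Delta x$ need only second-order cones, so the left side is $\succeq0$.

The resulting representable set contains the graph over $U_\delta$ and lies below all its tangent planes. Restricting it to $x\in U_\delta$ and adding the downward ray gives the hypograph. □

EXAMPLE 1. The logistic ratio $f(x)=1/(1+e^{-x})$ is concave for $x\ge0$, so it is its own concave envelope there. By (5),

$$
\sigma(f)=e^{-x}f^2\,\omega(x).
$$

At $0^+$ the coefficient tends to $1/4$, while $f''$ tends to $0$. The second bound in (T) fails. Thus $f$ on $[0,1]$ has no representation by exponential, power and semialgebraic cones. On $[l,1]$ with $0<l<1$, it passes the test.

Matrices of order two suffice for all $x\ge0$. The inequality $r\le f(x)$ holds exactly when the following system is solvable:

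$$
X=\begin{pmatrix}1&p\\p&s\end{pmatrix},\quad
Y=\begin{pmatrix}m&1-p\\1-p&p-s\end{pmatrix}\le X,\quad
(X,Y,Z)\in\mathcal L_2,\quad Z_{11}=-x,\quad r\le p.
$$

For one direction, take the generator with $b=(1,f(x))^T$ and $a=-x$.

For the other, we may assume that $X$ and $Y$ are positive definite, by perturbing within the solution set. In (1), we then have $\lambda_i=e^{-x_i}$ with $x_i\ge0$. The identity $(X+Y)e_2=Xe_1$ forces $b_i=b_{i1}(1,f(x_i))^T$. Also $\sum b_{i1}^2=1$ and $x\ge\sum b_{i1}^2x_i$. Since $f$ is concave and increasing, $p=\sum b_{i1}^2f(x_i)\le f(x)$.

EXAMPLE 2. Let $\mathrm{LM}(p,q)=(p-q)/\log(p/q)$, extended continuously to $p,q\ge0$. It is concave, nondecreasing and positively homogeneous. For $f(x)=\mathrm{LM}(1+x,1)$ and $a=\log(1+x)$, rule (5) gives

$$
\sigma(f)=\frac{x}{a^2}\,\omega(a).
$$

The coefficient is unbounded at $0^+$, while $f'$ is bounded. The first bound in (T) fails. Hence the logarithmic mean has no representation by exponential, power, second-order and semidefinite cones. This answers the question in [17].

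Again order two suffices. Let $\mathcal D$ be the cone of triples $(p,q,r)$ for which the following system is solvable:

$$
X=\begin{pmatrix}\mu_0&\mu_1\\\mu_1&\mu_2\end{pmatrix},\quad
Y=\begin{pmatrix}\mu_1&\mu_2\\\mu_2&\mu_3\end{pmatrix}\le X,\quad
(X,Y,Z)\in\mathcal L_2,
$$

$$
p\ge-2Z_{11},\qquad q\ge-2Z_{22},\qquad r\le\mu_0-\mu_2.
$$

For $0<\lambda\le1$, the point $(-2\log\lambda,\,-2\lambda^2\log\lambda,\,1-\lambda^2)$ lies on the graph of $\mathrm{LM}$. The quadrature argument of Lemma 5, together with concavity and monotonicity, shows that $\mathcal D$ lies in the hypograph.

Conversely, multiples of the generator with $b=(1,\lambda)^T$, $a=\log\lambda$ and $\lambda=\sqrt{q/p}$ give every point of the graph with $p>q>0$. The whole hypograph is therefore the sum of $\mathcal D$, its image under the exchange of $p$ and $q$, and the ray through $(1,1,1)$.

## 6. Concluding Remarks

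For admissible concave functions of one variable, a local test decides whether the standard cones give an exact representation. When the test fails, operator relative entropy cones still give one, although their order cannot be bounded in advance. The same alternatives hold for the envelopes in Corollary 1.

The results have three limits. Admissibility excludes singularities such as $x\log x$ at $0$. Proposition 1 applies to such functions, but our constructions do not. For general functions of several variables we have proved a sufficient condition only. Finally, we give no bound on the size of the representations and make no claim about their numerical performance. The impossibility results concern exact representations, and they do not restrict approximations such as those in [9].

## References

1. Artin, M. (1969), Algebraic approximation of structures over complete local rings, *Publications Mathématiques de l'IHÉS* 36: 23–58.
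2. Averkov, G. (2019), Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM Journal on Applied Algebra and Geometry* 3: 128–151.
3. Ax, J. (1971), On Schanuel's conjectures, *Annals of Mathematics* 93: 252–268.
4. Benson, H.P. (2002), Using concave envelopes to globally solve the nonlinear sum of ratios problem, *Journal of Global Optimization* 22: 343–364.
5. Chandrasekaran, V. and Shah, P. (2017), Relative entropy optimization and its applications, *Mathematical Programming* 161: 1–32.
6. van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge.
7. Fawzi, H. (2019), On representing the positive semidefinite cone using the second-order cone, *Mathematical Programming* 175: 109–118.
8. Fawzi, H. and Saunderson, J. (2023), Optimal self-concordant barriers for quantum relative entropies, *SIAM Journal on Optimization* 33: 2858–2884.
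9. Fawzi, H., Saunderson, J. and Parrilo, P.A. (2019), Semidefinite approximations of the matrix logarithm, *Foundations of Computational Mathematics* 19: 259–296.
10. Golub, G.H. and Meurant, G. (2010), *Matrices, Moments and Quadrature with Applications*, Princeton University Press, Princeton.
11. Göß, A., Krause, J., Kuchlbauer, M. and Kuen, T. (2026), On convex envelopes of bilinear terms over polygonal domains, arXiv:2610.39826.
12. Gouveia, J., Parrilo, P.A. and Thomas, R.R. (2013), Lifts of convex sets and cone factorizations, *Mathematics of Operations Research* 38: 248–264.
13. Helton, J.W. and Nie, J. (2010), Semidefinite representation of convex sets, *Mathematical Programming* 122: 21–64.
14. Jones, G., Kirby, J., Le Gal, O. and Servi, T. (2019), On local definability of holomorphic functions, *Quarterly Journal of Mathematics* 70: 1305–1326.
15. Lubin, M., Yamangil, E., Bent, R. and Vielma, J.P. (2016), Extended formulations in mixed-integer convex programming, in: *Integer Programming and Combinatorial Optimization*, Springer, 102–113.
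16. Mistry, M. and Misener, R. (2016), Optimising heat exchanger network synthesis using convexity properties of the logarithmic mean temperature difference, *Computers and Chemical Engineering* 94: 1–17.
17. MOSEK ApS (2019), Logarithmic mean temperature difference requires yet another cone?, *The MOSEK Blog*.
18. Rosenlicht, M. (1976), On Liouville's theory of elementary functions, *Pacific Journal of Mathematics* 65: 485–492.
19. Saunderson, J. (2020), Limitations on the expressive power of convex cones without long chains of faces, *SIAM Journal on Optimization* 30: 1033–1047.
20. Scheiderer, C. (2018), Semidefinite representation for convex hulls of real algebraic curves, *SIAM Journal on Applied Algebra and Geometry* 2: 1–25.
21. Scheiderer, C. (2018), Spectrahedral shadows, *SIAM Journal on Applied Algebra and Geometry* 2: 26–44.
22. Scheiderer, C. (2021), Second-order cone representation for convex sets in the plane, *S
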